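# Finite-time loss of stability in distributed proximal augmented Lagrangian design of consensus networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether the distributed proximal augmented Lagrangian flow for growing a consensus network keeps the agents' local controllers stabilizing. With a bounded consensus gain, it need not. For every connected unweighted plant of bounded degree, with unit control weight and all missing edges as candidates, some agent reaches the stability boundary in finite time once the number of agents exceeds a constant independent of the plant size. This holds for fixed penalty parameters and bounded-degree communication, when the agents hold equally many cost terms and start from a common stabilizing minimizer of the regularizer with zero multipliers. With a large control weight, six nodes and two agents suffice. We then let the gain on each link be a nonincreasing, locally Lipschitz function of the smaller stability margin at its ends. Stability and convergence hold throughout our problem class if and only if this function is unbounded.**

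***Index Terms*— Consensus networks, distributed feedback design, primal-dual dynamics, proximal augmented Lagrangian, stability margin, unit-distance graphs.**

## I. Introduction

We study the gradient flow that Hassan-Moghaddam and Jovanović [1] proposed for distributed composite optimization and applied to the growth of consensus networks. In this application, the squared $\mathcal H_2$ norm is written as a sum of rank-one terms. Each agent receives some of these terms and updates its own copy of the controller, and one agent handles the regularizer.

The convergence proof in [1] builds on [2] and treats objective functions that are convex and differentiable on the whole space. The later multi-block theory [3] assumes Lipschitz continuous gradients. The $\mathcal H_2$ cost, however, is defined only for stabilizing controllers. Centralized descent methods can cope with this restriction because the full cost is a barrier for the stabilizing set [4]. An agent's share of the cost need not be a barrier. This leads to our question: *does the coupling between the agents keep every local copy stabilizing?*

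The closest work we know of is due to Liu [5]. For the centralized linear quadratic regulator with rank-deficient covariance, it constructs open families of systems, and of initial gains near the stability boundary, for which the gradient flow hits the boundary in finite time. It also quantifies the margin obtained by restoring full rank. In our setting, the problem is convex, the total cost already has full rank, and consensus feedback ties the agents together. We show that stability is nevertheless lost. With sufficiently many agents and under the conditions of Theorem 1, this happens on every bounded-degree plant, from the zero controller. The cause is global: a local gradient can vanish only if the controller graph can be drawn with equal edge lengths in a low-dimensional space.

We also identify a remedy. Projected methods such as [6] keep local variables in prescribed convex sets, but for signed edge weights, enforcing a stability margin by projection requires solving a semidefinite program. Instead, we raise the gain on a link when an adjacent stability margin becomes small. Gains that blow up at a boundary are the basic device of funnel control [7], and they have been used for consensus optimization in [8]. There, the gain responds to a prescribed error envelope. Here, it responds to the stability margin, and unboundedness turns out to be both necessary and sufficient.

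Section II states the problem, and Section III establishes basic properties of the flow. Section IV proves loss of stability for bounded gains, and Section V shows how to prevent it. Examples and closing remarks follow in Sections VI and VII.

## II. Problem formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\Pi_0:=I-\mathbb 1\mathbb 1^T/n$.

### A. Growing consensus networks

Let $L_p$ be the Laplacian of a plant graph with $n$ nodes and maximum degree $\Delta$. Let $E=[E_1\cdots E_m]$ be the incidence matrix of the controller graph, whose edges are the candidates for addition. For edge weights $x\in\mathbb R^m$, the closed-loop Laplacian is
$$L(x):=L_p+E\,\mathrm{diag}(x)E^T .$$
The *stability margin* $\theta(x)$ is the smallest eigenvalue of $L(x)$ on $\mathbb 1^\perp$. The stabilizing controllers form the open convex set $\mathcal D:=\{x:\theta(x)>0\}$.

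Take the state weight $Q=\Pi_0$ and the control weight $R=\rho I$, with $\rho>0$. Up to scaling and an additive constant, the squared $\mathcal H_2$ norm is [4]
$$f(x)=\mathrm{tr}\big(\Xi^2L(x)^\dagger\big)+\rho\,\mathrm{tr}\,L(x),\qquad \Xi:=(I+\rho L_p^2)^{1/2}.$$
The design problem is to minimize $f+g$ over $\mathcal D$, where $g$ is a regularizer.

Partition the columns of $\Xi$ arbitrarily into $N$ blocks $\Xi_i\in\mathbb R^{n\times r}$, with $r=n/N$. Agent $i$ holds
$$f_i(x):=h_i(x)+\frac{\rho}{N}\,\mathrm{tr}\,L(x),\qquad h_i(x):=\mathrm{tr}\big(\Xi_i^TL(x)^\dagger\,\Xi_i\big).$$
These functions are smooth, convex, and nonnegative on $\mathcal D$, and they sum to $f$. For $N=n$, they agree with [1, eq. (5)] up to constants.

*Assumption 1:* The plant graph is connected and unweighted, with $n\ge3$. The controller graph is simple and shares no edge with the plant. The number of agents $N\ge2$ divides $n$, and the agents communicate over a connected undirected graph. The function $g$ is proper, lower semicontinuous, and convex, and it attains its minimum at a point $x^0\in\mathcal D$.

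Assumption 1 is in force throughout. We may take $x^0=0$ for the $\ell_1$ penalty, for the indicator of a sparsity pattern or of the nonnegative orthant, and for sums of these. The function $f+g$ is strictly convex and has compact sublevel sets in $\mathcal D$, so it has a unique minimizer $x^\star$.

### B. Background

Let $X=[x_1\cdots x_N]$ collect the local copies, and put
$$F(X):=\sum_if_i(x_i),\qquad H(X):=\sum_ih_i(x_i).$$
Let $T$ be the incidence matrix of the communication graph, so that $T^T\mathbb 1=0$, and let agent $k$ hold $g$. For $\mu_1>0$, the gradient of the Moreau envelope of $g$ at $x_k+\mu_1\lambda$ is
$$u:=\frac{1}{\mu_1}(x_k+\mu_1\lambda-z),\qquad z:=\mathbf{prox}_{\mu_1g}(x_k+\mu_1\lambda).$$
It is a Lipschitz function of $(x_k,\lambda)$ and satisfies $u\in\partial g(z)$. We consider the dynamics
$$
\begin{aligned}
\dot X&=-\nabla F(X)-C,\qquad C:=u\,\mathrm e_k^T+XTKT^T+YT^T,\\
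\dot\lambda&=\mu_1(u-\lambda),\\
\dot Y&=XT .
\end{aligned}\tag{1}
$$
The diagonal matrix $K$ contains the link gains
$$\kappa_{ij}:=\varphi\big(\min\{\theta(x_i),\theta(x_j)\}\big),$$
where the *gain function* $\varphi:(0,\infty)\to(0,\infty)$ is nonincreasing and locally Lipschitz. The constant function $\varphi\equiv1/\mu_2$ gives the algorithm of [1, eq. (15)].

The right-hand side of (1) is locally Lipschitz for $X\in\mathcal D^N$. Every initial condition in this region thus has a unique maximal solution, defined on an interval $[0,t_*)$. The *standard initialization* is
$$X(0)=x^0\mathbb 1^T,\qquad\lambda(0)=0,\qquad Y(0)=0. \tag{2}$$

## III. Properties of the gradient flow

### A. Local objective functions

Let $W_i(x):=L(x)^\dagger\Xi_i$, so that $L(x)W_i=\Pi_0\Xi_i$. The rows $w_{i1},\dots,w_{in}\in\mathbb R^r$ of $W_i$ sum to zero. For a candidate edge $l=(a,b)$,
$$[\nabla f_i(x)]_l=\frac{2\rho}{N}-\|W_i^TE_l\|^2=\frac{2\rho}{N}-\|w_{ia}-w_{ib}\|^2. \tag{3}$$
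For $x,x'\in\mathcal D$, it follows that
$$\langle\nabla h_i(x),x-x'\rangle=-h_i(x)+\mathrm{tr}\big(W_i^TL(x')W_i\big)\ge-h_i(x). \tag{4}$$
Add the identity in (4) to its counterpart with $x$ and $x'$ exchanged. With $\tilde W:=W_i(x)-W_i(x')$, this gives
$$\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle=\mathrm{tr}\big(\tilde W^T(L(x)+L(x'))\tilde W\big)\ge\theta(x')\|\tilde W\|^2. \tag{5}$$

### B. Convergence or loss of stability

Define the dissipation
$$D:=\|XTK^{1/2}\|^2+\mu_1\|u-\lambda\|^2 .$$
If $\lambda'\in\partial g(z')$, monotonicity of $\partial g$ gives $\langle u-\lambda',z-z'\rangle\ge0$. Since $z=x_k-\mu_1(u-\lambda)$, we obtain
$$\langle u-\lambda',x_k-z'\rangle\ge\mu_1\|u-\lambda\|^2+\langle\lambda-\lambda',\dot\lambda\rangle. \tag{6}$$

*Lemma 1:* Every maximal solution of (1) is bounded, and one of the following holds:

(a) $t_*=\infty$ and $x_i(t)\to x^\star$ for all $i$;

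(b) $t_*<\infty$, the matrix $X(t)$ converges as $t\uparrow t_*$, and $\theta(x_i(t))\to0$ for some $i$.

*Proof:* Put $X^\star:=x^\star\mathbb 1^T$ and $\lambda^\star:=-\nabla f(x^\star)\in\partial g(x^\star)$. By connectivity, some $Y^\star$ satisfies $\nabla F(X^\star)+\lambda^\star\mathrm e_k^T+Y^\star T^T=0$. Let
$$V:=\tfrac12\big(\|X-X^\star\|^2+\|\lambda-\lambda^\star\|^2+\|Y-Y^\star\|^2\big).$$
Write $W:=[W_1(x_1)\cdots W_N(x_N)]$, and let $W^\star$ be its value at $X^\star$. The terms containing $Y$ cancel in $\dot V$, so (5) and (6) give
$$\dot V\le-\theta(x^\star)\|W-W^\star\|^2-D. \tag{7}$$
Thus the state and $u$ are bounded, and the gains are bounded away from zero. Moreover, $\|W-W^\star\|$ and $\|XT\|$ are square integrable on $[0,t_*)$.

Suppose that $t_*=\infty$. We have
$$(L(x_i)-L(x^\star))W_i^\star=-L(x_i)(W_i-W_i^\star).$$
Replacing $x_i$ by $x_1$ on the left introduces an error of order $\|XT\|$. Hence $(L(x_1)-L(x^\star))W^\star$ is square integrable. The range of $W^\star$ is $\mathbb 1^\perp$ and the map $x\mapsto L(x)$ is injective, so $\|X-X^\star\|$ is square integrable as well. Near $X^\star$, the velocity $\dot X$ is bounded. For small $\delta>0$, each crossing of the shell $\delta\le\|X-X^\star\|\le2\delta$ therefore takes at least a fixed time. Only finitely many crossings are possible, and (a) follows.

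Suppose that $t_*<\infty$. We adapt the sorting argument of Hendrickx and Tsitsiklis [9]. By (3), $\nabla F$ is integrable on $[0,t_*)$. Each row of $X$, written as a vector $y\in\mathbb R^N$, thus satisfies $\dot y=-TKT^Ty+b$ with $b$ integrable.

Let $s_j$ be the sum of the $j$ largest entries of $y$. This function is locally Lipschitz, and almost everywhere its derivative equals that of the sum over a maximizing index set. Links inside this set cancel, and links leaving it contribute nonpositive terms. Hence $\dot s_j\le\|b\|_1$. Being bounded, each $s_j$ converges. Each continuous function $y_i$ then has finitely many limit points, so it converges. Finally, maximality prevents the limit of $X$ from lying in $\mathcal D^N$. ∎

## IV. Loss of stability under bounded gains

In this section, we use initialization (2) and assume that $\varphi\le\bar\kappa<\infty$. For the algorithm of [1], $\bar\kappa=1/\mu_2$. Define
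$$\Lambda(\tau):=\frac1{\mu_1}+\bar\kappa\|T\|_2^2+2\tau\big(1+\|T\|_2^2\big).$$
Writing $u=(u-\lambda)+\lambda$ and applying the Cauchy–Schwarz inequality gives, for every $\tau>0$,
$$\|C\|^2\le\Lambda(\tau)\Big(D+\frac{\|\lambda\|^2+\|Y\|^2}{2\tau}\Big). \tag{8}$$
Let $S:=\frac12(\|X-x^0\mathbb 1^T\|^2+\|\lambda\|^2+\|Y\|^2)$. Then $S(0)=0$, and (6) with $(z',\lambda')=(x^0,0)$ gives
$$\dot S\le-\sum_i\langle\nabla f_i(x_i),x_i-x^0\rangle-D. \tag{9}$$

### A. A geometric obstruction

By (3), the gradient of $f_i$ measures how far a drawing of the controller graph in $\mathbb R^r$ is from having a prescribed common edge length. Let
$$\sigma_r:=\min_{p_1,\dots,p_n\in\mathbb R^r}\ \sum_{(a,b)}\big(\|p_a-p_b\|^2-1\big)^2,$$
where the sum runs over the candidate edges. This is the squared stress of multidimensional scaling [10]. The minimum is attained because the sum is coercive up to translations of connected components. Thus $\sigma_r=0$ exactly when the graph has a drawing with unit edges, with coincident nodes allowed; compare [11]. In particular, $\sigma_1>0$ exactly when the controller graph contains an odd cycle.

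Rescaling the points in (3) gives
$$\|\nabla F(X)\|^2\ge\frac{4\rho^2\sigma_r}{N}\qquad\text{for all }X\in\mathcal D^N. \tag{10}$$
Part (a) of the next lemma is a form of the rank argument behind the Welch bound [12].

*Lemma 2:* (a) Any $q$ points in $\mathbb R^r$ satisfy
$$\sum_{a<b}(\|p_a-p_b\|^2-1)^2\ge\frac{q-1-r}{2}.$$

(b) If the controller graph is the complement of the plant and $N\ge32\Delta$, then $\sigma_r\ge nN/16$.

*Proof:* (a) Let $M$ have zero diagonal and off-diagonal entries $\|p_a-p_b\|^2-1$. With $J:=I-\mathbb 1\mathbb 1^T/q$, we have $JMJ=J-2Z$, where $Z$ is the Gram matrix of the centered points. Since $\mathrm{rank}\,Z\le r$, the matrix $JMJ$ has the eigenvalue $1$ with multiplicity at least $q-1-r$. Hence $\|M\|^2\ge q-1-r$.

(b) Select $q=2r+1$ nodes one at a time. Choose each uniformly among the nodes that are neither selected already nor adjacent in the plant to a selected node. Every step offers at least $n-2r(\Delta+1)\ge7n/8$ choices. A given pair is therefore selected with probability at most $q(q-1)/(7n/8)^2$. All selected pairs are candidate edges, so taking expectations in (a) gives
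$$\sigma_r\ge\frac r2\cdot\frac{(7n/8)^2}{2r(2r+1)}\ge\frac{n^2}{16r}=\frac{nN}{16}.\qquad∎$$

An isolated agent cannot descend forever along a nonnegative function whose gradient is bounded away from zero. It remains to show that the coupling term $C$ does not remove this obstruction.

### B. Large control weight

*Proposition 1:* Consider (1)–(2) with $\varphi\le\bar\kappa$. Let $0<\sigma\le\sigma_r$, $B:=f(x^0)$, and $\tau:=NB/(\rho^2\sigma)$. If $\tau\Lambda(\tau)\le1$, then $t_*\le\tau$. In particular, if $\sigma_r>0$, stability is lost for all sufficiently large $\rho$.

*Proof:* Suppose that $t_*>\tau$. Convexity, $F\ge0$, and (9) give $S(t)+\int_0^tD\le Bt$. By (8),
$$\int_0^\tau\|C\|^2\le\tfrac32\,\tau\Lambda(\tau)B\le\tfrac32B.$$
Since $2\dot F\le-\|\nabla F\|^2+\|C\|^2$, inequality (10) yields
$$4B\le\int_0^\tau\|\nabla F\|^2\le2B+\tfrac32B,$$
a contradiction. For the last claim, $B$ is affine in $\rho$, so $\tau\to0$ as $\rho\to\infty$. ∎

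### C. Many agents

In Proposition 1, stability is lost before communication has time to act. For $\rho=1$, the choice made in [1], there is no such separation of time scales. The coupling is small for another reason: the terms $h_i$ contribute little, so the agents approach the boundary in near agreement. The next lemma supplies the required estimate.

*Lemma 3:* Let $\rho=1$, let the controller graph be the complement of the plant, and let $N\ge32\Delta$. Then, on $\mathcal D^N$,
$$\|\nabla F\|^2\ge\frac n4,\qquad H\le12\,\Delta\,n^{3/4}N^{-1/4}\|\nabla F\|^{1/2}.$$

*Proof:* The first bound follows from (10) and Lemma 2(b).

We next bound the columns of $\Xi$. The Bessel function $J_1$ satisfies $|J_1(t)|\le\min\{t/2,\,t^{-1/3}\}$ for $t>0$ [13], [14], and [13, Sec. 13.2]
$$\sqrt{1+s^2}=s+\int_0^\infty e^{-st}\,\frac{J_1(t)}t\,dt,\qquad s\ge0 .$$
Apply this identity to $L_p$. The columns of $e^{-tL_p}$ are probability vectors and $\Delta\ge2$, so
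$$\|\Xi\,\mathrm e_j\|_1\le2\Delta+\tfrac72\le4\Delta. \tag{11}$$

Since the rows of $W_i$ sum to zero, Jensen's inequality gives
$$\sum_a\|w_{ia}\|^4\le\frac2n\sum_{a<b}\|w_{ia}-w_{ib}\|^4 .$$
In the last sum, the candidate edges contribute $\|\nabla h_i\|^2$ and the plant edges contribute at most $8\Delta\sum_a\|w_{ia}\|^4$. As $n\ge32\Delta$, it follows that
$$\sum_a\|w_{ia}\|^4\le\frac4n\|\nabla h_i\|^2. \tag{12}$$

Let $\xi_{ia}$ be the $a$th row of $\Xi_i$. By (11),
$$\sum_{i,a}\|\xi_{ia}\|^{4/3}\le\sum_{a,j}|\Xi_{aj}|^{4/3}\le n(4\Delta)^{4/3}.$$
Hölder's inequality and (12) now give
$$H=\sum_{i,a}\langle\xi_{ia},w_{ia}\rangle\le4\sqrt2\,\Delta\,n^{1/2}\|\nabla H\|^{1/2}.$$
Finally, (3), the bound $m\le n^2/2$, and the first claim give
$$\|\nabla H\|\le\|\nabla F\|+\sqrt{2nr}\le4\sqrt r\,\|\nabla F\|.$$
Substituting $r=n/N$ completes the proof. ∎

*Theorem 1:* Let $\rho=1$, and let the controller graph be the complement of the plant. Consider (1)–(2) with $\varphi\le\bar\kappa$, and put $d:=\max\{1,\mathrm{tr}\,L(x^0)/n\}$. If
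$$N\ge\big(2500\,\Delta\,\Lambda(16d)\big)^4, \tag{13}$$
then $t_*\le16d$, and the stability margin of some agent tends to zero as $t\uparrow t_*$.

For $x^0=0$, the number $d$ is the mean degree of the plant. The right-hand side of (13) then involves neither $n$ nor the regularizer.

*Proof:* Put $\tau:=16d$, $\Lambda:=\Lambda(\tau)$, and $\varepsilon:=80\Delta N^{-1/4}$. Condition (13) implies $N\ge32\Delta$ and $\varepsilon\le1$. Suppose that $t_*>\tau$, and define
$$P:=\int_0^\tau t\,\|\nabla F\|^2\,dt .$$
The weight $t$ will remove the initial cost, which can be large, from the estimates. By Lemma 3,
$$P\ge n\tau^2/8=2nd\tau. \tag{14}$$

*Step 1: The terms $h_i$ are small.* Hölder's inequality gives
$$\int_0^\tau\|\nabla F\|^{1/2}\le P^{1/4}\Big(\int_0^\tau t^{-1/3}dt\Big)^{3/4}=(3/2)^{3/4}\tau^{1/2}P^{1/4}.$$
Combining this with Lemma 3, $n\le8P/\tau^2$, and $12^{7/4}<80$, we get
$$\int_0^\tau H\le\frac{\varepsilon P}{\tau}. \tag{15}$$

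*Step 2: The average moves little.* By (4),
$$\sum_i\langle\nabla f_i(x_i),x_i-x^0\rangle\ge F-2H-nd.$$
For $t\le\tau$, inequalities (9), (14), and (15) therefore give
$$S(t)+\int_0^tF\le\frac{2\varepsilon P}{\tau}+\frac P2\le P. \tag{16}$$
In particular, the average $\bar x:=X\mathbb 1/N$ satisfies $\|\bar x-x^0\|^2\le2P/N$.

*Step 3: The agents nearly agree.* Let
$$U:=\tfrac12\big(\|X-\bar x\mathbb 1^T\|^2+\|\lambda\|^2+\|Y\|^2\big),\qquad\bar U:=\max_{[0,\tau]}U.$$
We have $\bar x\in\mathcal D$ by convexity, and all $f_i$ have the same linear part. Thus (4) gives $\sum_i\langle\nabla f_i(x_i),x_i-\bar x\rangle\ge-H$. Using (6) as in (9), we obtain
$$\dot U\le H-D+\langle u,\bar x-x^0\rangle .$$
By Young's inequality and Step 2,
$$
\begin{aligned}
\langle u,\bar x-x^0\rangle&\le\frac{\mu_1}2\|u-\lambda\|^2+\frac{\|\lambda\|^2}{4\tau}+\Big(\frac1{2\mu_1}+\tau\Big)\|\bar x-x^0\|^2\\
&\le\frac D2+\frac{\bar U}{2\tau}+\frac{\Lambda P}N .
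\end{aligned}
$$
Put $\Gamma:=\varepsilon P/\tau+\tau\Lambda P/N$. Since $U(0)=0$, integration gives $U(t)+\frac12\int_0^tD\le\bar U/2+\Gamma$ for $t\le\tau$. Hence $\bar U\le2\Gamma$ and $\int_0^\tau D\le4\Gamma$. By (8),
$$\int_0^\tau\|C\|^2\le6\Lambda\Gamma. \tag{17}$$

*Step 4: The descent cannot be sustained.* Multiply $\dot F\le-\frac34\|\nabla F\|^2+\|C\|^2$ by $t$ and integrate by parts. Since $F\ge0$,
$$\tfrac34P\le\int_0^\tau F+\tau\int_0^\tau\|C\|^2 .$$
Insert (16) and (17), and divide by $P$. Using $\Lambda\ge2\tau\ge32$ and (13), we find
$$\frac14\le\frac{2\varepsilon}\tau+6\Lambda\varepsilon+\frac{6\tau^2\Lambda^2}N\le7\Lambda\varepsilon+\frac{2\Lambda^4}N\le\frac{560}{2500}+\frac2{2500^4}<\frac14 .$$
This contradiction shows that $t_*\le\tau$. Lemma 1 gives the remaining claim. ∎

## V. Distributed implementation that preserves stability

### A. Unbounded gains

To evaluate the gains in (1), each agent computes one eigenvalue of its own closed-loop Laplacian and shares it with its neighbors. No global constants are required.

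*Theorem 2:* Suppose that $\varphi(s)\to\infty$ as $s\downarrow0$. For all $\rho,\mu_1>0$, every $X(0)\in\mathcal D^N$, and arbitrary initial multipliers, the solution of (1) exists for all $t\ge0$. Every local controller remains stabilizing and converges to $x^\star$.

*Proof:* By Lemma 1, it suffices to exclude $t_*<\infty$. In that case, the limits $L_i^\infty:=\lim_{t\uparrow t_*}L(x_i(t))\succeq0$ exist, and at least one of the spaces $\mathcal K_i:=\ker L_i^\infty\cap\mathbb 1^\perp$ is nontrivial.

Let $\Pi$ be the orthogonal projector onto a nonzero subspace of $\mathbb 1^\perp$, and let $\mathcal I$ be a nonempty set of agents. Put
$$a_i:=\mathrm{tr}\big(\Pi L(x_i)\big)>0,\qquad A:=\sum_{i\in\mathcal I}a_i .$$
Since $u$ and $Y$ are bounded, (1) and (3) give
$$\dot A=\sum_{i\in\mathcal I}\sum_l\|\Pi E_l\|^2\|W_i^TE_l\|^2+\sum_{\substack{\text{links }(i,j)\\ i\in\mathcal I,\ j\notin\mathcal I}}\kappa_{ij}(a_j-a_i)+O(1). \tag{18}$$
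We will twice use the fact that a positive function cannot tend to zero while its derivative tends to $+\infty$.

*Step 1: All agents lose the same modes.* Let $v$ be a unit vector in some $\mathcal K_i$. Take $\Pi=vv^T$ and $\mathcal I=\{i:v\in\mathcal K_i\}$, so that $A\to0$. On a link with $i\in\mathcal I$ and $j\notin\mathcal I$, the difference $a_j-a_i$ has a positive limit. Moreover, $\kappa_{ij}\to\infty$ because $\theta(x_i)\to0$. Such a link would force $\dot A\to+\infty$ in (18), so none exists. By connectivity, $\mathcal I$ contains every agent. Hence all $\mathcal K_i$ equal one nonzero space $\mathcal K$.

*Step 2: Some agent detects these modes.* Let $\Pi$ project onto $\mathcal K$, and let $\mathcal I$ contain all agents. Again $A\to0$. Since $\Xi$ is invertible, $\Pi\Xi_i\ne0$ for some $i$. We have $\Pi\Xi_i=\Pi L(x_i)W_i$ and $\Pi L(x_i)\to0$, so $\|W_i\|\to\infty$.

Let $\hat W$ be any limit point of $W_i/\|W_i\|$. Then $L_i^\infty\hat W=0$ and $\mathbb 1^T\hat W=0$, so $\hat W=\Pi\hat W$. Because the plant is connected,
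$$\mathrm{tr}(\hat W^TL_p\hat W)>0=\mathrm{tr}(\hat W^TL_i^\infty\hat W).$$
It follows that $\hat W^TE_l\ne0$ for some $l$, and then $\Pi E_l\ne0$ as well. This holds at every limit point. By compactness, the first sum in (18) is at least a positive multiple of $\|W_i\|^2$ near $t_*$. Thus $\dot A\to+\infty$, a contradiction. ∎

*Corollary 1:* Fix $\mu_1>0$ and a gain function $\varphi$. The flow (1)–(2) remains stabilizing and converges to $x^\star$ for every problem satisfying Assumption 1 if and only if $\varphi$ is unbounded. The equivalence also holds within the class with $\rho=1$ and path communication graphs.

*Proof:* Sufficiency is Theorem 2. For necessity, apply Theorem 1 to a long path plant with $N=n$, $g=0$, and $x^0=0$. ∎

No growth rate is required. For example, $\varphi(s)=\log\log(e^e+1/s)$ suffices.

### B. Large constant gains

For a fixed problem, the original algorithm works if its gain is large enough. Let $\omega:=(X,\lambda,Y)$, and let $\omega^\star$ be the equilibrium in Lemma 1 with $Y^\star$ of least norm. Under (2), put
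$$R_0:=\|\omega(0)-\omega^\star\|,\qquad s_0:=\|\nabla F(X(0))\|,\qquad B_1:=f(x^0)+2R_0s_0 .$$
These numbers do not depend on $\mu_1$ or $\mu_2$.

*Proposition 2:* Consider (1)–(2) with $\varphi\equiv1/\mu_2$. Then $F$ and $\nabla F$ are bounded on $[0,t_*)$. If, in addition,
$$12\,\mu_2\,\|T\|_2\,s_0R_0^2\,\big(n\sqrt N\,B_1\big)^3\le1, \tag{19}$$
then $t_*=\infty$ and $x_i(t)\to x^\star$ for all $i$.

*Proof:* For a constant gain, the calculation behind (7) applies to any two solutions and shows that their distance is nonincreasing. Comparing a solution with its time shifts gives $\|\dot\omega(t)\|\le\|\dot\omega(0)\|=s_0$. Thus $\nabla F=-\dot X-C$ is bounded. By convexity and (9),
$$F-f(x^0)\le-\dot S\le\|\omega-\omega(0)\|\,\|\dot\omega\|\le2R_0s_0,$$
so $F\le B_1$.

Inequality (7) gives $\int\|XT\|^2\le\mu_2R_0^2/2$. Since $X(0)T=0$ and $\|\dot XT\|\le\|T\|_2s_0$,
$$\|XT\|^3\le\tfrac32\,\mu_2\|T\|_2\,s_0R_0^2 .$$
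Under (19), it follows that
$$\eta:=\max_{i,j}\|L(x_i)-L(x_j)\|_2\le n\sqrt N\,\|XT\|\le\frac1{2B_1}.$$
For all $i$ and $j$, we have $L(x_i)\preceq L(x_j)+\eta\Pi_0$. Since $\Xi^2\succeq I$,
$$B_1\ge H\ge\mathrm{tr}\big(\Xi^2(L(x_j)+\eta\Pi_0)^\dagger\big)\ge\frac1{\theta(x_j)+\eta}.$$
Hence $\theta(x_j)\ge1/(2B_1)$, and Lemma 1 completes the proof. ∎

By the first claim, when the algorithm of [1] loses stability from (2), neither the local costs nor their gradients blow up.

*Remark 1:* For $\rho=1$ and $x^0=0$, a gain polynomial in $n$ suffices. Indeed, $f(x^\star)\le f(0)\le2n^3$, so the nonzero eigenvalues of $L(0)$ and $L(x^\star)$ lie in $[1/(2n^3),2n^3]$. The nonzero singular values of $T$ lie in $[1/N,\sqrt N]$. Thus $R_0$, $s_0$, and $B_1$ are polynomially bounded, and (19) holds whenever $1/\mu_2\ge n^c$, for an absolute constant $c$. Conversely, take $N=n$, bounded degrees in the plant and the communication graph, complementary candidate edges, and fixed $\mu_1$. Theorem 1 shows that $1/\mu_2$ must then be at least of order $n^{1/4}$ to preserve stability.

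## VI. Examples

We use constant gains and initialization (2).

*1) Erdős–Rényi plants:* The test problems in [1] have edge probability $1.05\log n/n$ and $\rho=1$. With probability tending to one, such a plant is connected, has $\Delta\le4\log n$, and has mean degree at most $1.06\log n$. Take all missing edges as candidates, a path communication graph, $x^0=0$, and fixed $\mu_1,\mu_2$. Condition (13) holds for $N\ge c\log^8n$, where $c$ depends only on $\mu_1$ and $\mu_2$. In particular, with one agent per node, stability is lost by time $17\log n$ with probability tending to one. This holds for every regularizer that is minimized at zero.

*2) Starting at the optimum:* Let $g$ be the indicator of the nonnegative orthant, with $\rho=1$ and all missing edges as candidates. We may then take $x^0=x^\star$. Since $L(\mathbb 1/n)=\Pi_0+(1-1/n)L_p$,
$$\mathrm{tr}\,L(x^\star)\le f(x^\star)\le f(\mathbb 1/n)\le n(3\Delta+2),$$
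so $d\le3\Delta+2$. Under (13), the flow loses stability even though every agent starts at the optimal controller. Only the multipliers start away from equilibrium.

*3) Six nodes and two agents:* Let the plant be a star with five leaves, and let the candidates be all edges between leaves. Take $N=2$, $x^0=0$, $\mu_1=\mu_2=1$, and $\rho=400$. Lemma 2(a) gives $\sigma_3\ge1/2$, and
$$f(0)=\mathrm{tr}\,L_p^\dagger+2\rho\,\mathrm{tr}\,L_p=\tfrac{25}6+20\rho .$$
In Proposition 1 with $\sigma=1/2$, we have $\tau<0.21$ and $\Lambda(\tau)=3+6\tau$, so $\tau\Lambda(\tau)<1$. Stability is lost before time $0.21$.

By Theorem 2, any unbounded gain function preserves stability and gives convergence in all three examples.

## VII. Concluding remarks

Splitting the $\mathcal H_2$ cost preserves convexity, but it can remove the barrier that keeps a controller stabilizing. No bounded gain function compensates for this on all networks, whereas every unbounded one does.

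The constant in (13) is very large and has not been optimized. Theorem 1 therefore makes no claim about the few-core computations reported in [1], and none of our results address time discretization. The results are also consistent with [1, Prop. 1], whose hypothesis on $f$ does not hold on the whole space in this application. The exact order of the smallest safe constant gain, between the two bounds in Remark 1, remains open.

## References

[1] S. Hassan-Moghaddam and M. R. Jovanović, "Distributed proximal augmented Lagrangian method for nonsmooth composite optimization," in *Proc. American Control Conference*, 2018.

[2] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Automat. Control*, vol. 64, no. 7, 2019.

[3] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

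[4] S. Hassan-Moghaddam and M. R. Jovanović, "Topology design for stochastically forced consensus networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[5] K. Liu, "Boundary collisions and weak excitation in LQR policy-gradient flows," arXiv:2610.00297, 2026.

[6] X. Zeng, P. Yi, and Y. Hong, "Distributed continuous-time algorithm for constrained convex optimizations via nonsmooth analysis approach," *IEEE Trans. Automat. Control*, vol. 62, no. 10, 2017.

[7] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[8] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Utility of edge-wise funnel coupling for asymptotically solving distributed consensus optimization," in *Proc. European Control Conference*, 2020.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, no. 1, 2013.

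[10] Y. Takane, F. W. Young, and J. de Leeuw, "Nonmetric individual differences multidimensional scaling: An alternating least squares method with optimal scaling features," *Psychometrika*, vol. 42, 1977.

[11] P. Erdős, F. Harary, and W. T. Tutte, "On the dimension of a graph," *Mathematika*, vol. 12, 1965.

[12] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory*, vol. 20, no. 3, 1974.

[13] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[14] L. J. Landau, "Bessel functions: Monotonicity and bounds," *J. London Math. Soc.*, vol. 61, no. 1, 2000.
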